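# Almost sure stability of stochastic LTV systems driven by heavy-tailed renewal clocks, with applications to distributed dynamic fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-varying systems whose random (sub-) stochastic matrices have positive diagonals and are switched by finitely many independent renewal processes of infinite mean. These processes obey two-sided local estimates, which hold for the returns of lazy random walks on the line and in the plane. We give a necessary and sufficient condition for almost sure stability. It is a finite test on the communication graphs and the return exponents, and it does not involve the values of the weights. The test also decides whether the expected error decays exponentially, polynomially, logarithmically, or not at all. Connectivity to the anchor guarantees stability in all networks exactly when the return exponents sum to at most one. We apply the results to leader-follower fusion and to consensus, and give an example in which making one agent return more often destroys convergence.

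## I. Introduction

Many distributed algorithms over mobile networks reduce to the linear time-varying (LTV) recursion

$$\mathbf x(k)=P_k\mathbf x(k-1)+B_k\mathbf u,\qquad k\ge1. \tag{1}$$

Here $\mathbf x(k)\in\mathbb R^n$ holds the sensor states, $\mathbf u$ holds the anchor states, and $P_k$ is non-negative with row sums at most one. Motion decides which matrices occur. Fusion succeeds when the sensors forget their initial states.

Safavi and Khan [1] cut the product of the $P_k$'s into *slices*, over each of which anchor information reaches every sensor. They prove stability when an infinite family of slices has lengths growing at most at a suitable logarithmic rate. This is a sufficient condition on the realized matrices. It leaves open which laws of motion lead to fusion.

In a deterministic directed network, using every link infinitely often is not enough [2], [3]. Sufficient conditions for slowly deteriorating connectivity appear in [4], [5]; see [6] for a survey. For random networks, sharp results in terms of connectivity are available under stationary ergodic switching [7], finite-state Markov switching [8], and independence or mixing hypotheses [9], [10]. Walkers on finite graphs are treated in [11]. These results do not cover general directed networks whose links have infinite mean return times. Such return times arise for random walks on the line or in the plane. Power laws with exponent below one have also been measured, over a wide range of times, in contacts between human-carried devices [12].

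This paper settles the question when links are switched by independent renewal clocks, where clock $a$ ticks at time $k$ with probability of order $k^{-c_a}$. Under Assumptions **A0–A2** below, we obtain three results.

- *Criterion:* a finite, weight-independent test is necessary and sufficient for almost sure stability.
- *Rates:* the expected error of a stable system lies between two negative powers of $e^t$, of $t$, or of $\log t$, and the test tells which.
- *Threshold:* connectivity suffices in all networks if and only if $\sum_a c_a\le1$.

Thus two walkers on lines cannot defeat a connected network, but three can.

The main difficulty is that a group of clocks does not come together abruptly. Its subgroups meet many times before and after the whole group does, and these partial meetings can erase what the full meeting transmits. We determine this effect by induction over sets of clocks.

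Several ingredients have precedents. Fontes, Gomes and Sanchis [13] use the scarcity of near-simultaneous renewals to prove survival of a contact process. Our rounds and fractional moments in Lemma 6 resemble their extinction argument. The operation of keeping only arcs that end in recurrent states is the iteration of the Markov monoid [14], and the nesting of time scales is in the spirit of [15].

Section II sets up the model, and Section III analyzes the matrix products. Section IV contains the main theorem. Applications and examples follow in Sections V and VI, and Section VII closes the paper.

## II. Problem formulation

### A. Distributed dynamic fusion

The sensors are the nodes $1,\dots,n$, and the anchors together form node $0$. Some agents roam in unbounded regions and affect the network only when they visit a contact site. A roaming agent may be a sensor, an anchor or a repeater. We represent its visits by the ticks of a *clock*. A clock can also describe the activity of a single link.

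Let $S_k\subseteq[m]=\{1,\dots,m\}$ be the set of clocks that tick at time $k$. A finite chain $\xi_k$ records the positions of the agents confined to bounded regions. We write

$$\Phi(t,s)=P_tP_{t-1}\cdots P_{s+1},$$

and $\|\cdot\|$ is the infinity norm.

We write $X\lesssim Y$ if $X\le CY$, with $C$ depending only on the model and on parameters held fixed. We write $X\asymp Y$ if also $Y\lesssim X$. The positive constants $\kappa,\varepsilon,\theta$ may decrease from line to line.

### B. Assumptions

**A0**: The clocks are independent renewal processes that tick at time $0$. Clock $a$ has gap law $f_a$ and ticks at time $k$ with probability $u_a(k)$. For some $c_a\in(0,1]$ and all $k\ge1$,

$$u_a(k)\asymp k^{-c_a},\qquad f_a(k)\asymp\begin{cases}k^{c_a-2},&c_a<1,\\ k^{-1}\log^{-2}(k+1),&c_a=1.\end{cases}$$

**A1**: The process $\xi_k$ is a stationary irreducible Markov chain on a finite set $\Xi$. It has positive holding probabilities and is independent of the clocks.

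**A2**: Given the clocks and $\xi$, the $P_k$'s are independent, and the law of $P_k$ depends only on $(S_k,\xi_k)$. Almost surely, $P_k$ is non-negative, has a positive diagonal, and has row sums at most one.

**Remarks:** The visits to the origin of a lazy simple random walk satisfy **A0**, with $c_a=1/2$ on $\mathbb Z$ and $c_a=1$ on $\mathbb Z^2$ [16], [17]. Any positive gap law with $f_a(k)\sim Ck^{-1-\alpha}$, $0<\alpha<1$, satisfies it with $c_a=1-\alpha$ [18]. Several sensors may update at once, an update may need several clocks, and a clock may serve many links. We assume no reciprocity and no uniform lower bound on the weights.

## III. Products of (sub-) stochastic matrices

### A. Relations on pockets

For $F\subseteq[m]$, put $c(F)=\sum_{a\in F}c_a$. Call $F$ *subcritical* if $c(F)<1$ and *critical* if $c(F)=1$.

The digraph $G_F$ on $\{0,\dots,n\}$ has an arc $i\to j$ between sensors if $(P_k)_{ij}>0$ has positive probability for some value of $(S_k,\xi_k)$ with $S_k\subseteq F$. It has an arc $i\to0$ if, in the same sense, row $i$ can sum to less than one. No arc leaves $0$. Arcs thus point from the listener to the source.

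A *sink component* is a strongly connected component that no arc leaves. The sink components of $G_\emptyset$ are called *pockets*. Let $\mathcal C$ be the set of pockets, let $\nu=|\mathcal C|$, and let $o=\{0\}$.

For a preorder $R$ on $\mathcal C$, call $x$ *terminal* if $(x,y)\in R$ implies $(y,x)\in R$. Every pocket leads to a terminal one, and terminal pockets lead only to terminal ones.

We define relations for all $F$ with $c(F)\le1$ by recursion. Let $R_\emptyset=T_\emptyset$ be equality. For $F\ne\emptyset$:

1. $R_F$ is the preorder generated by the relations $T_{F\setminus\{a\}}$, $a\in F$, and $Z_F$ is its terminal set.
2. A pair $(z,y)\in Z_F^2$ is an *$F$-arc* if $y$ is reachable from $z$ in $G_F$ and lies in a sink component of $G_F$.
3. $T_F$ consists of $R_F$ and all $(x,y)$ for which some $z$ has $(x,z)\in R_F$ and $(z,y)$ an $F$-arc.

By induction, these relations are contained in reachability in $G_F$. An $F$-arc followed by a pair of $R_F$, or by another $F$-arc, is an $F$-arc. Hence $T_F$ is a preorder.

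The goal of this section is to show that $T_F$ describes the transitions produced by the clocks in $F$.

### B. Estimates on the clocks

A *letter* is a subset of $[m]$, and the letter $\emptyset$ is *silent*. A word is *over $F$* if its letters are subsets of $F$. The reversal of a word $w$ is $\overleftarrow w$. When we say that *only $F$ runs*, we ignore the other clocks.

The *age* $A_a(k)$ is one plus the time since the last tick of $a$ at or before $k$. The ages form a Markov chain, and $S_k=\{a:A_a(k)=1\}$. Let $\mathbb P_A$ be its law from initial ages $A$, and $\mathbb P_\ell$ its law when all initial ages equal $\ell$. For a word $w$, let $\mathbb P_A(w)$ be the probability that $S_1\cdots S_{|w|}=w$.

Put $\bar f_a(j)=\sum_{i\ge j}f_a(i)$ and $\gamma=\frac12\min_ac_a$. We drop the index $a$ when treating one clock. A clock of initial age $A$ ticks in $[1,\ell]$ exactly at $g_1<\dots<g_r$ with probability

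$$\frac{f(A+g_1-1)}{\bar f(A)}\ \prod_{i<r}f(g_{i+1}-g_i)\ \bar f(\ell+1-g_r). \tag{2}$$

It does not tick there with probability $\bar f(A+\ell)/\bar f(A)$. By **A0**, the hazard $\chi=f/\bar f$ satisfies

$$\chi(j)\asymp j^{-c}\bar f(j),\qquad \sum_{i=0}^{k-1}u(i)\asymp1/\bar f(k).$$

In particular, $\chi(j)\asymp1/j$ when $c<1$.

**Lemma 1.** *Consider a clock of initial age $A$, and let $k,v\ge1$.*

*(a) It ticks at time $k$ with probability $\lesssim(A+k)^{-c}$. This probability is $\gtrsim k^{-c}$ if $A\le\sqrt k$, or if $c<1$ and $A\lesssim k$.*

*(b) Uniformly in $A$, we have $\mathbb P(A(k)\le v)\lesssim(v/k)^c$. Hence $\mathbb E A(k)^{-\varepsilon}\lesssim k^{-\varepsilon}$ for $\varepsilon\le\gamma$.*

*Proof.* The first tick occurs at $g$ with probability at most $\chi(A+g-1)$. It is followed by a tick at $k$ with probability $u(k-g)$. If $A\ge k$ or $g\ge k/2$, then $A+g\asymp A+k$, and these terms sum to $\lesssim(A+k)^{-c}$. For the other terms, $u(k-g)\lesssim(A+k)^{-c}$.

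Under either condition for the lower bound, $\sum_{j=A}^{A+k-1}\chi(j)\gtrsim1$. So the first tick occurs by time $k$ with probability $\gtrsim1$, and $u(k-g)\gtrsim k^{-c}$.

For (b), we may take $v\le k/2$. The probability is then $\lesssim k^{-c}\sum_{i\le v}\bar f(i)\lesssim(v/k)^c$. ∎

A *meeting* of $F$ is a time $k$ with $F\subseteq S_k$. Define

$$\Gamma_F(\ell)=\sum_{j=1}^{\ell}j^{-c(F)},\qquad\psi_F(\ell)=\ell^{1-c(F)}/\Gamma_F(\ell).$$

Thus $\psi_F\asymp1$ for subcritical $F$, and $\psi_F(\ell)\asymp1/\log(2\ell)$ for critical $F$.

**Lemma 2.** *Let only $F\neq\emptyset$ run, with $c(F)\le1$.*

*(a) If all $c_a<1$ and the initial ages are $\lesssim\ell$, a meeting occurs in $[1,\ell]$ with probability $\gtrsim\psi_F(\ell)$. Without restriction on the $c_a$, for fixed $b>0$ and large $\ell$, a meeting occurs in $[1,b\ell]$ with $\mathbb P_\ell$-probability $\asymp\psi_F(\ell)$.*

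*(b) Fix $\lambda\in(0,1)$ and a word $\pi$ over $F$ that begins with the letter $F$. Let $n_\pi(w)$ be the largest number of disjoint copies of $\pi$ in $w$. If all initial ages are at most $s$, then*

$$\mathbb E\lambda^{n_\pi(S_1\cdots S_h)}\lesssim(\Gamma_F(s)/\Gamma_F(h))^\theta.$$

*(c) Let $F$ be critical, $b\ge1$, $s\ge2$ and $h\ge s^4$. From any initial state, the probability that all ages are at most $s$ at some time in $[b,b+h]$ is*

$$\lesssim\frac1{\log h}\sum_{j=b}^{b+2h}\frac1j.$$

*Proof.* After a meeting, the expected number of meetings within $\ell$ steps is $\asymp\Gamma_F(\ell)$.

(a) By Lemma 1, the expected number of meetings in $[\ell/2,\ell]$ is $\gtrsim\ell^{1-c(F)}$. Stopping at the first meeting gives the lower bounds when all $c_a<1$. Under $\mathbb P_\ell$, the expected number up to time $(b+1)\ell$ is $\lesssim\ell^{1-c(F)}$, which gives the upper bound. If some $c_a=1$, then $F=\{a\}$, and we use $\chi(j)\asymp1/(j\log(j+1))$ directly.

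(b) We may assume that $s$ is large. Put $h_i=3^is$ in the subcritical case and $h_i=s^{4^i}$ in the critical case. At time $h_i$ all ages are at most $2h_i$.

In the subcritical case, (a) gives a meeting within $h_i$ further steps with conditional probability $\gtrsim1$. In the critical case, the expected number of meetings between $4h_i^2$ and $h_i^3$ steps later is $\gtrsim\log h_i\asymp\Gamma_F(h_i^3)$. So one again occurs with conditional probability $\gtrsim1$.

After a meeting, the rest of $\pi$ follows with a fixed positive probability. Each interval $(h_i,h_{i+1}]$ therefore contains a copy with conditional probability $\gtrsim1$. At least $\kappa\log(\Gamma_F(h)/\Gamma_F(s))-C$ of these intervals end by time $h$.

(c) Once all ages are at most $s$, the expected number of meetings in the next $h$ steps is $\gtrsim\sum_{j=s^2}^h1/j\gtrsim\log h$. Compare this with the upper bound of Lemma 1(a) on $[b,b+2h]$. ∎

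A word of length $\ell$ is *$\eta$-padded* if it begins and ends with at least $\eta\ell$ silent letters. We say *padded* when $\eta>0$ is a suitable constant. The *weight* of such a word is

$$\operatorname{wt}(w)=\prod_{a\text{ occurring in }w}\Big(f_a(\ell)\prod_{\text{gaps }g\text{ of }a\text{ inside }w}f_a(g)\Big).$$

**Lemma 3.**

*(a) If $A_a\asymp A'_a$ for all $a$, then $\mathbb P_A(w)\asymp\mathbb P_{A'}(w)$ for every word $w$.*

*(b) If $w$ is padded and all $A_a\asymp|w|$, then $\mathbb P_A(w)\asymp\operatorname{wt}(w)$. For boundedly many padded words of comparable lengths, $\operatorname{wt}(w_1\cdots w_r)\asymp\prod_i\operatorname{wt}(w_i)$.*

*(c) Let only $F$ run, with $c(F)\le1$ and all $c_a<1$, and let $1\le b,\ell\le t$. From any initial state, the law of $S_{b+\ell}\cdots S_{b+1}$ is at most $Ct/b$ times the law of $S_1\cdots S_\ell$ for independent initial ages distributed proportionally to $\bar f_a$ on $\{1,\dots,t\}$. One of these ages is below $v$ with probability $\lesssim(v/t)^\gamma$.*

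*Proof.* The functions $f$ and $\bar f$ change by bounded factors when their arguments do. Parts (a) and (b) therefore follow from (2).

For (c), consider one clock. With the stated random age, its first tick is at $g\le\ell$ with probability

$$\asymp t^{-c}\sum_{A\le t}f(A+g-1)\asymp t^{-c}\bar f(g),$$

and it has no tick with probability $\gtrsim1$.

For the original clock, the first tick after $b$ is at $b+g$ with probability $\lesssim b^{-c}\bar f(g)$. Indeed, a previous tick in $[b/2,b]$ contributes at most this much, by Lemma 1(a). Otherwise the hazard at time $b+g$ is $\lesssim1/(b+g)\le b^{-c}g^{c-1}$.

The expression $\bar f(g_1)\prod_if(g_{i+1}-g_i)\bar f(\ell+1-g_r)$ is invariant under reversal. So the ratio of the two laws is $\lesssim(t/b)^{c}$ for each clock. The last assertion follows from $\sum_{A\le v}\bar f(A)\asymp v^c$. ∎

By (b), the padded words of a given length have bounded total weight.

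### C. The matrix of a word

Let $\bar P_{S,\xi}$ be the conditional mean of $P_k$, completed to a stochastic matrix by the absorbing node $0$. Let $\tilde p$ be the time-reversed kernel of $\xi$. On $W=\{0,\dots,n\}\times\Xi$, define

$$Q_S((i,\xi),(j,\xi'))=\bar P_{S,\xi}(i,j)\,\tilde p(\xi,\xi').$$

These stochastic matrices have positive diagonals. Under $Q_\emptyset$, all states with the same first coordinate communicate. Reachability by the matrices $Q_S$, $S\subseteq F$, therefore agrees with reachability in $G_F$. We identify a pocket $x$ with $x\times\Xi$.

The powers of $Q_\emptyset$ converge exponentially to $H\Pi$. Here $H(z,x)$ is the probability of absorption in pocket $x$ from $z$, and $\Pi(x,\cdot)$ is the stationary law on $x$.

Let $M=Q_{S_t}\cdots Q_{S_{s+1}}$, and write $M(z,Y)$ for the mass that row $z$ gives to a set $Y$. Then $M((i,\xi),W\setminus o)$ is the expected $i$th row sum of $\Phi(t,s)$, given the clocks and $\xi_t=\xi$. The $\Xi$-marginal of $\Pi(x,\cdot)$ is stationary. Hence, for every pocket $x$,

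$$(\Pi M)(x,W\setminus o)\le\mathbb E\big[\|\Phi(t,s)\|\ \big|\ \text{clocks}\big]\le n\max_zM(z,W\setminus o). \tag{3}$$

For a word $w$, let $M(w)$ be the product of its matrices $Q_S$. Put

$$N(w)=\Pi M(w)H,$$

a stochastic matrix on $\mathcal C$. The product may be taken from left to right or from right to left. **Every statement in this section is made for both orientations.** We display the first; for the second, reverse the factors.

Silent letters at either end do not change $N(w)$, and $N(w)=I$ for a silent word. Put $\operatorname{gl}(w)=0$ if $w$ is silent. Otherwise put $\operatorname{gl}(w)=1/(1+q)$, where $w$ ends with exactly $q$ silent letters. Convergence of $Q_\emptyset^q$ gives

$$\|N(ww')-N(w)N(w')\|\lesssim\min\{\operatorname{gl}(w),\operatorname{gl}(\overleftarrow{w'})\}. \tag{4}$$

Likewise, if $w$ begins and ends with $q$ silent letters, then

$$\|M(w)-HN(w)\Pi\|\lesssim1/(1+q). \tag{5}$$

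For a reflexive relation $R$ and a set $Z$ of pockets, define

$$\delta_R(N)=\max_x\sum_{y:(x,y)\notin R}N(x,y),\qquad\varphi_Z(N)=\max_xN(x,\mathcal C\setminus Z).$$

We abbreviate $\delta_R(N(w))$ to $\delta_R(w)$, and similarly for $\varphi_Z$. The *$R$-correction* of $N$ moves all mass outside $R$ to the diagonal. It differs from $N$ by $2\delta_R(N)$ in norm. If $R$ is a preorder with terminal set $Z$, then

$$\delta_R(NN')\le\delta_R(N)+\delta_R(N'),\qquad\varphi_Z(NN')\le\min\{\varphi_Z(N'),\ \varphi_Z(N)\varphi_Z(N')+\delta_R(N')\}. \tag{6}$$

Throughout, $K=\nu^2$.

**Lemma 4.** *Let $d:\mathcal C\to\{0,\dots,\nu\}$, $Z=d^{-1}(0)$ and $0<\kappa\le1/\nu$. Call a stochastic matrix $N$ useful for $x$ if:*

- *each row in $Z$ has an entry at least $\kappa$ in a column in $Z$; and*
- *when $x\notin Z$, some $y$ with $d(y)<d(x)$ has $N(x,y)\ge\kappa$.*

*Suppose that, for every $x$, each of the measures $\mu_1,\dots,\mu_K$ gives mass at least $\kappa$ to the matrices useful for $x$. Then their product gives mass at least $\kappa^K$ to $\{\varphi_Z(N_1\cdots N_K)\le1-\kappa^K\}$.*

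*Proof.* Place a numbered marker on each pocket. At step $i$, let $x$ be the position of the first marker outside $Z$, or any pocket if there is none. Choose $N_i$ useful for $x$. Move that marker so that $d$ decreases, keep the markers in $Z$ inside $Z$, and move the others along largest entries of their rows. Every entry used is at least $\kappa$.

Each marker is selected at most $\nu$ times, so all are in $Z$ after $K$ steps. The choices at each step have mass at least $\kappa$, and Fubini's theorem completes the proof. ∎

### D. Induction over sets of clocks

An age vector is *$r$-spread* if all its entries are at least $r$, except possibly one that equals $1$. We prove the following two properties.

**Upper($F$)**, for subcritical $F$. If only $F$ runs, $A$ is $r$-spread and $t\ge r$, then

$$\mathbb E_A\,\delta_{T_F}(S_0\cdots S_{t-1})\lesssim r^{-\varepsilon}.$$

**Lower($F$)**, for $c(F)\le1$. For $(x,y)\in T_F$ and all large $\ell$,

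$$\sum_w\operatorname{wt}(w)N(w)(x,y)\gtrsim\psi_F(\ell).$$

The sum runs over padded words of length $\ell$ over $F$. When $(x,y)\notin R_F$, these words must also contain the letter $F$.

Both properties are trivial for $F=\emptyset$.

**Lemma 5.** *Let $\mathcal F$ be a non-empty family of subcritical sets having both properties. Let $R$ be the preorder generated by their relations $T_F$, with terminal set $Z$. For large $\ell$, consider the padded words of length $\ell$ made of $K$ pieces, each over a member of $\mathcal F$.*

*(a) For $(x,y)\in R$, these words satisfy $\sum_w\operatorname{wt}(w)N(w)(x,y)\gtrsim1$.*

*(b) Those with $\varphi_Z(w)\le1-\kappa$ have total weight $\gtrsim1$.*

*Proof.* Use padded pieces of nearly equal lengths. Their weights multiply up to constants, and their matrices multiply up to an error $O(1/\ell)$. For (a), apply Lower along a path from $x$ to $y$, and leave the unused pieces silent.

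For (b), let $d$ be the distance to $Z$ along the generating pairs, and let $(x,y)\in T_F$ decrease $d$. The total weight is bounded, so Lower gives weight $\gtrsim1$ to the pieces with $N(x,y)\ge\kappa$. By Upper and Lemma 3(b), the pieces with $\delta_{T_F}>1/2$ have weight $o(1)$. The remaining ones are useful for $x$. A silent piece is useful for every $x\in Z$. Now apply Lemma 4. ∎

Fix $F\ne\emptyset$ and $s\ge2$. A word over $F$ has a *gathering* at a position if every clock of $F$ occurs among the last $s$ letters up to and including that position. Let $p$ be the part of $w$ strictly before its first gathering. Define

$$D_s(w)=\begin{cases}\delta_{R_F}(p)+\varphi_{Z_F}(p)+\operatorname{gl}(p),&w\text{ has a gathering},\\ \delta_{R_F}(w),&\text{otherwise},\end{cases}$$

taking the larger value over the two orientations. The next lemma is the main step. It says that proper subsets of $F$ drive almost all mass into $Z_F$ before $F$ gathers.

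**Lemma 6.** *Let only $F\ne\emptyset$ run, with $c(F)\le1$. Suppose its proper subsets have both properties. The following hold with constants independent of $s$.*

*(a) If $A$ is $r$-spread and $s^2\le r\le t$, then $\mathbb E_AD_s(S_0\cdots S_{t-1})\lesssim s^{-\varepsilon}$.*

*(b) If $\sigma$ is the time of the first gathering and $\ell\ge s^2$, then*

$$\mathbb E_\ell[\delta_{R_F}(p);\sigma\le\ell]\lesssim s^{-\varepsilon}\psi_F(\ell)+\ell^{-\varepsilon}.$$

*Proof.* If $|F|=1$, the relevant words are silent and $Z_F=\mathcal C$, so $D_s=0$. Let $|F|\ge2$, so that all $c_a<1$. Write $R=R_F$ and $\varphi=\varphi_{Z_F}$. For (b), take $r=\ell$ and $t=\ell+1$.

*Step 1: rounds.* Put $t_0=0$. At time $t_j$, choose an oldest clock $a_j$ by a fixed rule. Let $r_j$ be its age and $t_{j+1}$ its next tick. Round $j$ is the word $w_j=S_{t_j}\cdots S_{t_{j+1}-1}$, of length $\ell_j$.

Put $q_0=r$, and let $q_{j+1}$ be the smallest age at $t_{j+1}$ among the clocks other than $a_j$. The state at $t_j$ is $q_j$-spread, and $q_j\le r_j$. The largest age increases within a round. Hence $\sigma=t_J$, where $J=\min\{j:r_j\le s\}$.

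Write $\mathbb E_j$ for expectation given the history up to $t_j$. Given this history, $\ell_j$ is independent of the other clocks, and each of its values has probability $\lesssim1/r_j$. Lemma 1(b) gives

$$\mathbb E_j[\ell_j^{-\varepsilon}+q_{j+1}^{-\varepsilon}]\lesssim r_j^{-\varepsilon}\le q_j^{-\varepsilon}\qquad(\varepsilon\le\gamma). \tag{7}$$

Put $e_j=\delta_R(w_j)+\operatorname{gl}(w_j)$, and note that $\operatorname{gl}(w_j)\lesssim\ell_j^{-1}+q_{j+1}^{-1}$. If $r_j>1$, the word $w_j$ is over $F\setminus\{a_j\}$. Conditioning also on $\ell_j$ and using Upper, we obtain

$$\mathbb E_je_j\lesssim q_j^{-\varepsilon}. \tag{8}$$

For $r_j=1$ this bound is trivial.

*Step 2: the accumulated error.* Let $\mathcal J=\{j<J:t_j<t\}$. For dyadic $\rho\ge s/2$, let $\mathcal J_\rho$ consist of the $j\in\mathcal J$ with $\rho<r_j\le2\rho$.

If $j<j'$ belong to $\mathcal J_\rho$ and $a_j=a_{j'}$, then $t_{j'}>t_j+\rho$. So no time lies in more than $m$ of the intervals $(t_j,t_j+\rho]$, $j\in\mathcal J_\rho$. For such $j$, no meeting has occurred by $t_j$. By Lemma 2(a), the first one falls in this interval with conditional probability $\gtrsim1/\log(2\rho)$. Therefore

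$$\mathbb E|\mathcal J_\rho|\lesssim\log(2\rho)\,\mathbb P(\text{a meeting occurs by }t+\rho).$$

Together with (7) and (8), this gives

$$\mathbb E\sum_{j\in\mathcal J}e_j\lesssim\mathbb E\sum_{j\in\mathcal J}q_j^{-\varepsilon}\lesssim r^{-\varepsilon}+\sum_\rho\rho^{-\varepsilon}\,\mathbb E|\mathcal J_\rho|\lesssim s^{-\varepsilon/2}. \tag{9}$$

In case (b), only $\rho\le2\ell$ contribute, and the meeting probability is $\lesssim\psi_F(\ell)$. The sum over $\rho$ is then $\lesssim s^{-\varepsilon/2}\psi_F(\ell)$. By (4) and (6), this proves (b).

If $\sigma\ge t$, the word $S_0\cdots S_{t-1}$ ends with a possibly truncated round $j\in\mathcal J$. By Lemma 1(b), this piece has length at least $s$, except with probability $\lesssim s^{-\gamma}$. Given the history up to $t_j$ and $\ell_j$, Upper bounds its expected $\delta_R$ by $C(q_j^{-\varepsilon}+s^{-\varepsilon})$. Only one round is last, so (9) covers the event $\sigma\ge t$.

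Let $N_j$ be the $R$-correction of $N(w_j)$, and put $\varphi_j=\varphi(N_0\cdots N_{j-1})$. This sequence is non-increasing. In view of (9), it remains to prove

$$\mathbb E[\varphi_J;J<\infty]\lesssim s^{-\theta}. \tag{10}$$

*Step 3: contraction over $L=mK+1$ rounds.* We claim that, for some constant $s_0$,

$$\mathbb E_j\,\varphi(N_j\cdots N_{j+L-1})\le1-\kappa\qquad\text{whenever }q_j\ge s_0. \tag{11}$$

Put $\rho=r_j$. Each of the following successive events has conditional probability $\gtrsim1$.

1. Clock $a_j$ stays silent for $\rho$ steps, after which all ages lie in $[\eta_0\rho,2\rho]$. Here $\eta_0$ is a small constant supplied by Lemma 1(b). Put $v_0=S_{t_j}\cdots S_{t_j+\rho}$.
2. The next $\rho$ letters form a word $v$ from Lemma 5(b), for the family $\{F\setminus\{a\}:a\in F\}$. Thus $\varphi(v)\le1-\kappa_1$ for a constant $\kappa_1>0$.
3. The clock awaited by the current round ticks within $\rho$ further steps, before any other clock.

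Each piece of $v$ misses some clock. A clock that has ticked inside the piece is younger than the missing one, so it cannot then be chosen as oldest within that piece. Hence at most $m$ rounds end in each piece.

On these events, $v_0v$ followed by silent letters therefore consists of at most $L$ complete rounds. By (4) and (6),

$$\varphi(N_j\cdots N_{j+L-1})\le1-\kappa_1+\delta_R(v_0)+C/\rho+C\sum_{i=j}^{j+L-1}e_i.$$

By Upper, (7) and (8), the last three terms have expectation $\lesssim q_j^{-\varepsilon}$ on these events. This proves (11).

*Step 4: iteration.* We may assume $s\ge s_0$. By (7), $\mathbb E_j(q_j/q_{j+L})^\gamma\le C$. For small $\theta$ and $q_j\ge s_0$, the inequalities of Cauchy–Schwarz and Jensen give

$$\mathbb E_j\big[\varphi(N_j\cdots N_{j+L-1})(q_j/q_{j+L})^\theta\big]\le(1-\kappa)^{1/2}C^{\theta/\gamma}=:\lambda<1.$$

Let $J'=\min\{j:q_j\le s\}$, so that $1\le J'\le J$. By induction on $i$,

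$$\mathbb E[\varphi_{iL}\,q_{iL}^{-\theta};J'>iL]\le\lambda^ir^{-\theta}.$$

On $\{J'>iL\}$, (7) bounds the conditional probability of $J'\le(i+1)L$ by $C(s/q_{iL})^\theta$. Summing over $i$ gives

$$\mathbb E[\varphi_{J'};J'<\infty]\lesssim(s/r)^\theta\le s^{-\theta},$$

which implies (10). ∎

For each $F$, fix a palindrome $\pi$ over $F$ that begins with the letter $F$ and contains $|W|$ successive lists of all subsets of $F$. Since the diagonals are positive, $M(\pi)(z,z')>0$ whenever $z'$ is reachable from $z$ in $G_F$. So for some $\lambda\in(0,1)$, every row of $M(\pi)$ gives mass at least $1-\lambda$ to the sink components.

Every word $w$ over $F$ then satisfies

$$\delta_{T_F}(w)\lesssim D_s(w)+\mathbf 1\{w\text{ has a gathering}\}\big(D_s(\overleftarrow w)+\lambda^{n_\pi(w)}\big). \tag{12}$$

This is trivial unless $n_\pi(w)\ge1$. In that case write $w=pvp'$, where $p$ and $\overleftarrow{p'}$ precede the first gatherings of $w$ and $\overleftarrow w$. Neither contains the letter $F$, so every copy of $\pi$ lies in $v$. By (4), we may pass to $N(p)N(v)N(p')$.

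Up to the errors in (12), the first factor moves mass along $R_F$ into $Z_F$. The second moves it into sink components of $G_F$. The third keeps it there and returns it to $Z_F$. The last two moves together form an $F$-arc, which proves (12).

**Lemma 7.** *Upper($F$) holds whenever $c(F)<1$, and Lower($F$) holds whenever $c(F)\le1$.*

*Proof.* We use induction on $|F|$, so Lemmas 5 and 6 are available.

*Upper.* Let $r$ be large and $w=S_0\cdots S_{t-1}$. For a small constant $\zeta>0$, put

$$s=\lfloor r^{1/4}\rfloor,\quad h=\lfloor r^{1/2}\rfloor,\quad b=\lceil tr^{-\zeta}\rceil,\quad w'=S_{b+1}\cdots S_{t-1}.$$

We bound the expectation of each term of (12) by a negative power of $r$. Lemma 6(a) handles $D_s(w)$.

By Lemma 1(b), the last $h+1$ letters are silent except with probability $\lesssim r^{-\gamma/2}$. Lemma 2(b), applied at the first gathering $\sigma$, therefore handles $\lambda^{n_\pi(w)}$.

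The same argument bounds the probability that $b\le\sigma<t$ and $w'$ lacks the letter $F$. If $\sigma<b$, all ages at time $b$ are at most $b+1$. By Lemma 2(b), $w'$ then lacks this letter with conditional probability $\lesssim r^{-\zeta\theta}$.

When $w'$ contains the letter $F$, we have $D_s(\overleftarrow w)=D_s(\overleftarrow{w'})$. Lemma 3(c), followed by Lemma 6(a) with $h$ in place of $r$, gives

$$\mathbb E D_s(\overleftarrow{w'})\lesssim r^\zeta\big((h/t)^\gamma+s^{-\varepsilon}\big).$$

For small $\zeta$, this too is bounded by a negative power of $r$.

*Lower.* Lemma 5(a) handles the pairs in $R_F$. Let $(z,y)$ be an $F$-arc, and let $[y]$ be the class of $y$ under $R_F$. It suffices to prove

$$\sum_w\operatorname{wt}(w)N(w)(z,[y])\gtrsim\psi_F(\ell) \tag{13}$$

for padded words containing the letter $F$. Indeed, we can use (13) on the middle third of a word and Lemma 5(a) on the outer thirds.

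Let $\mathcal P$ consist of the words of length at most $\ell/8$ that end at their first gathering and have $\delta_{R_F}(p)\le1/2$ in both orientations. By Lemmas 2(a) and 6(b), a large *constant* $s$ gives $\mathbb P_\ell(\mathcal P)\gtrsim\psi_F(\ell)$ for all large $\ell$.

For $p_1,p_2\in\mathcal P$ and any word $v$ over $F$ with $|v|\le\ell/8$, form

$$w=\emptyset^{\lceil\ell/8\rceil}\,p_1\,\pi\,v\,\pi\,\overleftarrow{p_2}\,\emptyset^{\,j},$$

with $j$ chosen so that $|w|=\ell$.

We claim that $N(w)(z,[y])\gtrsim1$. Start with the law $\Pi(z,\cdot)$. Before the last letter of $p_1$, at least half its mass lies on states that can reach the class of $z$ in $G_\emptyset$. These states can reach $y$ in $G_F$. The last letter of $p_1$ leaves a fixed fraction in place.

The first $\pi$ carries a fixed fraction into the sink component of $y$, and $v$ keeps it there. After the second $\pi$ and one further letter, the distribution dominates a fixed multiple of $\Pi(y,\cdot)$. The remaining letters, followed by $H$, send at least half of this into $[y]$. This proves the claim.

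The gaps that cross the junctions next to $p_1$ and $p_2$ are bounded. Since $\bar f_a(\ell)^2/f_a(\ell)\asymp\ell^{c_a}$, (2) gives

$$\operatorname{wt}(w)\asymp\ell^{c(F)}\,\mathbb P_\ell(p_1)\,\mathbb P_\ell(p_2)\,\mathbb P_1(vF).$$

The sum of $\mathbb P_1(vF)$ over $v$ is $\asymp\Gamma_F(\ell)$. The sum over all triples $(p_1,v,p_2)$ is thus

$$\gtrsim\ell^{c(F)}\psi_F(\ell)^2\,\Gamma_F(\ell)=\ell\,\psi_F(\ell).$$

Given $w$ and $j$, the first-gathering rule recovers $p_1$ and $p_2$, and hence $v$. Each $w$ is therefore counted at most $\ell$ times, and (13) follows. ∎

## IV. Stability of the LTV system

**Definition 1.** System (1) is *almost surely stable* if, with probability one, $\Phi(t,s)\to0$ as $t\to\infty$ for every $s$.

**Definition 2.** Let $T$ be the preorder generated by the $T_F$ with $F$ subcritical, and let $Z$ be its terminal set. Let $T'$ be the union of $T$ and the $T_F$ with $F$ critical. Let $T^*$ be the preorder generated by $T$ and the pairs $(x,y)\in T'$ with $x\in Z$.

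The restriction to $x\in Z$ reflects the rarity of critical meetings. Between two bursts of them, the subcritical sets have time to move almost all mass into $Z$. We first make this precise.

From now on all clocks run, and matrices are multiplied with the latest on the left. Cut each large *window* $I_k=(2^k,2^{k+1}]$ into $k^{K_0}$ *cells* of nearly equal length $\ell_k\asymp2^kk^{-K_0}$. The integer $K_0\ge1$ is chosen so that $K_0(c(F)-1)\ge2$ whenever $c(F)>1$. Put

$$s_k=\lceil2^{\sqrt k}\rceil,\qquad h_k=\lfloor2^{k/2}\rfloor.$$

A cell of $I_k$ is *exceptional* if, at some time in it, all clocks of some critical set have age at most $s_k$. The *error* of a cell with word $w$ is $\operatorname{gl}(w)+\delta_{T'}(w)$ if the cell is exceptional, and $\operatorname{gl}(w)+\delta_T(w)$ otherwise.

A window is *sweeping* if its word is padded and has $\varphi_Z\le1-\kappa$. The constants are those of Lemma 5(b) for the family of all subcritical sets.

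**Lemma 8.** *The window $I_k$ contains an exceptional cell with probability $\lesssim1/k$. Given the history up to $2^{k-1}$, it is sweeping with probability $\gtrsim1$. Moreover, almost surely:*

*(a) the errors of all cells have a finite sum;*

*(b) for large $k$, no exceptional cell of $I_k$ is followed by another in $I_k\cup\dots\cup I_{k+\lceil\sqrt k\rceil}$;*

*(c) for large $k$, at least $\kappa\sqrt k$ of the windows $I_{k+1},\dots,I_{k+\lceil\sqrt k\rceil}$ are sweeping.*

*Proof.* By Lemma 2(c), a given cell is exceptional with probability $\lesssim k^{-K_0-1}$. This gives the first assertion.

By Lemma 1(b), all ages at time $2^k$ are $\asymp2^k$ with conditional probability at least $1/2$. Lemmas 3(b) and 5(b) give the second assertion. Applying it to every other window, with a binomial tail bound and Borel–Cantelli, proves (c).

(a) Fix a cell of $I_k$. Except with probability $\lesssim2^{-\gamma k/2}$, all ages at both of its ends exceed $h_k$. In particular, $\operatorname{gl}(w)\lesssim1/h_k$. We split according to the set $F$ of clocks that tick in the cell. On that event, $w$ equals the word generated by $F$ alone.

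- If $c(F)>1$, the event has probability $\lesssim k^{-K_0c(F)}\le k^{-K_0-2}$, by Lemma 1(b).
- If $c(F)<1$, Upper($F$) bounds its contribution by $Ch_k^{-\varepsilon}$.
- If $c(F)=1$ and $w$ has no gathering with $s=s_k$, then $\delta_T(w)\le D_{s_k}(w)$, because $R_F\subseteq T$. If $w$ has a gathering, the cell is exceptional and we use (12).

In the last case, both $D$ terms contribute $\lesssim s_k^{-\varepsilon}$. This follows from Lemma 6(a) and, for the reversed word, Lemma 3(c) with $t=2b$. They vanish when $|F|=1$. By Lemma 2(b), the remaining term contributes

$$\lesssim k^{-K_0-1}(\log s_k/\log h_k)^\theta\lesssim k^{-K_0-1-\theta/2}.$$

The expected total error in $I_k$ is thus $\lesssim k^{-1-\varepsilon}$, which is summable.

(b) Consider the first time at which a given cell becomes exceptional. By Lemma 2(c), it falls in the last $\ell_k/k$ slots with probability $\lesssim k^{-K_0-2}$.

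Otherwise, apply Lemma 2(c) from that time, with $b=\lfloor\ell_k/k\rfloor$, $h=2^{k+\lceil\sqrt k\rceil+1}$ and $s=s_{2k}$. A later exceptional cell in the stated range has conditional probability $\lesssim k^{-1/2}$. Summing over the cells of $I_k$ gives $O(k^{-3/2})$, and Borel–Cantelli applies. ∎

Replace the matrix of each cell by its $T'$-correction if the cell is exceptional, and by its $T$-correction otherwise. By (4), (6) and Lemma 8, two facts hold almost surely.

**(C1)** For any run of consecutive windows after $2^k$, the matrix $N$ of its word differs from the product of its corrected cell matrices by $o(1)$ as $k\to\infty$, uniformly in the run.

**(C2)** For large $k$, if $I_{k+1},\dots,I_{k+\lceil\sqrt k\rceil}$ contain no exceptional cell, their corrected product has $\varphi_Z\le e^{-\kappa\sqrt k}$.

We can now state the main result.

**Theorem 1.** *Under **A0–A2**, exactly one of the following holds:*

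*(i) $\mathcal C=\{o\}$;*

*(ii) $\mathcal C\ne\{o\}$ and $Z=\{o\}$;*

*(iii) $Z\ne\{o\}$ and $(x,o)\in T^*$ for every pocket $x$;*

*(iv) $(x,o)\notin T^*$ for some pocket $x$.*

*In cases (i), (ii) and (iii), the system is almost surely stable. With $g(t)=e^t$, $t$ and $\log t$, respectively, there are $\theta_1,\theta_2>0$ such that*

$$g(t)^{-\theta_2}\lesssim\mathbb E\|\Phi(t,0)\|\lesssim g(t)^{-\theta_1},\qquad t\ge2. \tag{14}$$

*In case (iv), almost surely,*

$$\lim_{t\to\infty}\|\Phi(t,0)\|>0\qquad\text{and}\qquad\lim_{s\to\infty}\lim_{t\to\infty}\|\Phi(t,s)\|=1.$$

*Proof.* The cases are exclusive and exhaustive, since $o\in Z$ and $T\subseteq T^*$. The norm $\|\Phi(t,s)\|$ is non-increasing in $t$ and non-decreasing in $s$. Also,

$$\|\Phi(t,0)\|\ge\|\Phi(t,s)\|\prod_{k\le s}\min_i(P_k)_{ii}. \tag{15}$$

Hence (14) implies almost sure stability. We use (3) throughout. Its upper bound involves $\max_zM(z,W\setminus o)$, which is submultiplicative because $o$ is absorbing.

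*Case (i).* A run of $|W|$ silent letters contracts this quantity by a fixed factor. The hazards are bounded away from one, so such a run has probability $\gtrsim1$ from every state. This gives the upper bound. The positive diagonals of the $Q_S$ give the lower bound.

*Case (ii).* By (5), each late sweeping window contracts by a fixed factor. Lemma 8 supplies $\asymp\log t$ successive trials before time $t$, which gives the upper bound. For the lower bound, all clocks are silent on $[1,t]$ with probability $\gtrsim t^{-m}$. A pocket other than $o$ then keeps all its mass.

*Case (iii).* Fix a small $\eta>0$. Call the state at $2^k$ *regular* if all ages are at least $\eta2^k$. Call a word on $(2^k,2^{k'}]$ *framed* if it begins with $\eta2^k$ and ends with $\eta2^{k'}$ silent letters. Its *reference probability* is $\mathbb P_{2^k}(w)$.

By Lemma 3(a), its probability from any regular state is comparable to its reference probability. A framed word also leaves a regular state. So, from a regular state, the probabilities of boundedly many consecutive framed words multiply up to constants.

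Call a framed word *good* if none of its letters contains a critical set and

$$N(w)\big(x,\{y\in Z:(x,y)\in T\}\big)\ge1/2\qquad\text{for all }x.$$

We claim that there is $\zeta>0$ such that good words have reference probability $\gtrsim1$ whenever $k$ is large and $k+2\sqrt k\le k'\le(1+2\zeta)k$.

Under the actual law, the initial state is regular and the word is framed, except with probability $O(\eta^\gamma)$. An exceptional cell occurs with probability $O(\zeta)$. Outside these events, (C1) and (C2) show that the word is good, except with probability $o(1)$. Taking $\eta$ and $\zeta$ small proves the claim.

Let a *block* be an interval $(2^k,2^{k'}]$ with $k'=\lceil(1+\zeta)k\rceil$.

For the lower bound, choose a terminal class $\mathcal D\ne\{o\}$ of $T$. By (5), a good word keeps at least $1/3$ of the mass inside $\mathcal D$, from any state of $\mathcal D$. Require silence up to a fixed large power of two, followed by good words on consecutive blocks. Only $O(\log\log t)$ blocks are needed to pass time $t$. Each costs a constant factor in probability and in mass, which gives the lower bound.

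For the upper bound, define $d(x)=\nu$ for $x\notin Z$. For $x\in Z$, let $d(x)$ be the least number of pairs outside $T$ on a path of generators of $T^*$ from $x$ to $o$. On $Z$, the function $d$ is less than $\nu$ and constant on classes. It vanishes only at $o$.

We verify the hypothesis of Lemma 4 for framed words on a late block, under the reference probability. Good words are useful for $x\notin Z$ and for $x=o$. For $x\in Z\setminus\{o\}$, choose $y\in Z$ with $d(y)<d(x)$, and a critical $F$, such that

$$(x,x')\in T,\qquad(x',y')\in T_F\setminus T,\qquad(y',y)\in T.$$

Apply Lemma 5(a), Lower($F$) and Lemma 5(a) on the three thirds of a window $I_i$. We obtain a set of padded words, each containing the letter $F$, with

$$\sum_w\operatorname{wt}(w)N(w)(x'',y)\gtrsim1/i$$

for every $x''$ in the class of $x$.

For each $i$ in the middle third of $[k,k']$, place such a word on $I_i$ and good words on the two remaining parts of the block. Different values of $i$ give disjoint sets of words, since good words contain no critical set. The good words keep at least half the mass in the classes of $x$ and of $y$. Therefore

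$$\mathbb E_{2^k}\big[N(w)(x,[y]);\ w\text{ framed}\big]\ge\kappa\sum_i\frac1i-O(2^{-k})\gtrsim1,$$

where $[y]$ is the $T$-class of $y$. So the framed words useful for $x$ have reference probability $\gtrsim1$.

By Lemma 4, (4) and (5), a group of $K$ consecutive blocks started from a regular state contracts by a fixed factor with probability $\gtrsim1$. From any history, one extra window produces a regular state with probability at least $1/2$. There is room for $\asymp\log\log t$ such trials before time $t$, which gives the upper bound.

*Case (iv).* Let $\mathcal D=\{x:(x,o)\notin T^*\}$. This set is non-empty and closed under $T^*$, so it contains some $x\in Z$. Fix a realization of the clocks satisfying Lemma 8. Start a token at $x$ at time $2^{k_1}$, and move it backward to time $2^{k_0}$ using the corrected cell matrices.

The token stays in $\mathcal D$ unless it enters an exceptional cell from outside $Z$. It is still in $Z$ at the first exceptional cell it meets. Suppose it meets a further one in $I_k$. By Lemma 8(b), it has crossed $I_{k+\lceil\sqrt k\rceil},\dots,I_{k+1}$ since the previous one. By (C2), it enters this cell from outside $Z$ with probability at most $e^{-\kappa\sqrt k}$.

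Each late window has at most one exceptional cell. By (C1), the word $w$ on $(2^{k_0},2^{k_1}]$ therefore satisfies

$$N(w)(x,\mathcal D)\ge1-\sum_{k\ge k_0}e^{-\kappa\sqrt k}-o(1)$$

as $k_0\to\infty$, uniformly in $k_1$. The left side is at most $(\Pi M(w))(x,W\setminus o)$.

By (3) and bounded convergence, $\lim_s\lim_t\|\Phi(t,s)\|$ has expectation one, so it equals one almost surely. Inequality (15) gives the remaining assertion. ∎

The test uses only the graphs $G_F$ and the position of each $c(F)$ relative to one. Given these data, it takes at most $2^m$ steps of the recursion, each polynomial in $n$ and $m$. Changing the weights without changing the graphs cannot move a system from one case to another.

## V. Distributed dynamic fusion

### A. Dynamic leader-follower

Suppose that a vector $\mathbf x^*$ satisfies $P_k\mathbf x^*+B_k\mathbf u=\mathbf x^*$ for all $k$. With one anchor and convex updates, $\mathbf x^*$ repeats the anchor state. Call the network *rooted* if every sensor can reach $0$ in $G_{[m]}$.

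**Theorem 2.** *Assume **A0–A2**.*

*(a) In cases (i)–(iii), $\mathbf x(k)\to\mathbf x^*$ almost surely, for every initial state. In case (iv), convergence to $\mathbf x^*$ fails almost surely whenever all entries of $\mathbf x(0)-\mathbf x^*$ are positive.*

*(b) Every almost surely stable network is rooted. For given clocks, all rooted networks are almost surely stable if and only if $c_1+\dots+c_m\le1$.*

*Proof.* The error at time $t$ is $\Phi(t,0)(\mathbf x(0)-\mathbf x^*)$, so (a) follows from Theorem 1 and non-negativity.

Rootedness is necessary because $T^*$ is contained in reachability in $G_{[m]}$. Suppose the network is rooted and $F=[m]$ has $c(F)\le1$. Every pocket leads by $R_F$ to some $z\in Z_F$, and $(z,o)$ is an $F$-arc. If $F$ is subcritical, this arc belongs to $T$. If $F$ is critical, then $T=R_F$, so $z\in Z$ and the arc belongs to $T^*$.

When $c([m])>1$, Example 1 below is rooted and unstable. ∎

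### B. Consensus without anchors

Suppose that $n\ge2$ and every $P_k$ is stochastic. Let $\tau(\Phi)$ be the largest total variation distance between two rows of $\Phi$. Consensus from time $s$ means that $\tau(\Phi(t,s))\to0$.

Let $P_k^{(2)}$ be the restriction of $P_k\otimes P_k$ to ordered pairs of distinct sensors. This *pair system* again satisfies **A0–A2**.

**Theorem 3.** *Assume **A0–A2**. If the pair system is in one of the cases (i)–(iii), then almost surely consensus holds from every starting time. If it is in case (iv), then almost surely consensus fails from every sufficiently late starting time.*

*Proof.* Given the matrices, a row sum of $\Phi^{(2)}(t,s)$ is the probability that two independent backward chains do not meet. The coupling inequality gives $\tau(\Phi)\le\|\Phi^{(2)}\|$.

Conversely, two rows $\mu,\mu'$ of $\Phi$ satisfy

$$\sum_j\mu_j\mu_j'\ge\sum_j\min(\mu_j,\mu_j')^2\ge(1-\tau(\Phi))^2/n.$$

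Hence $(1-\tau(\Phi))^2\le n(1-\|\Phi^{(2)}\|)$. Both claims now follow from Theorem 1. ∎

## VI. Illustrative examples

In each example, one of the listed links is drawn uniformly at each time. If it is available, the listener replaces its state by the average of its own state and the one it hears. These updates meet the weight conditions of [1], and every link is used infinitely often.

**Example 1 (a relay chain).** Take $n=m$. Sensor $a$ can hear node $a-1$ when clock $a$ ticks. Sensors $1,\dots,m-1$ can hear sensor $m$ at all times.

The pockets are $o$ and $\{m\}$, and $0$ is reachable from $m$ in $G_F$ only for $F=[m]$. So the system is in case (ii), (iii) or (iv) according as $c([m])$ is less than, equal to or greater than one.

| Roaming repeaters | $c([m])$ | Expected error |
|---|---|---|
| one on a line | $1/2$ | polynomial decay |
| two on lines, or one in a plane | $1$ | logarithmic decay |
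| three on lines | $3/2$ | does not tend to zero |
| two in planes | $2$ | does not tend to zero |

In the last two rows, infinitely many slices are completed, yet fusion fails almost surely.

**Example 2 (more contact can hurt).** Sensor $1$ can hear the anchor when clock $1$ ticks, and sensor $2$ when clock $2$ ticks. Sensor $2$ can hear sensor $1$ when clock $3$ ticks. Every node is a pocket.

If all three agents walk in planes, then $T$ is equality and $T^*$ contains $2\to1\to0$. The system is stable, in case (iii).

Now let agent $2$ walk on a line, so that it returns much more often. Then $T$ contains $1\to2$, and pocket $1$ is no longer terminal. The critical pair $1\to0$ is excluded from $T^*$, and the system is in case (iv).

If all three agents walk on lines, $T$ contains $2\to1\to0$. Stability returns, in case (ii).

**Example 3 (rotating disagreement).** Take four sensors and no anchor. Clock $1$ enables the arcs $1\to2$ and $3\to4$. Clock $2$ enables $2\to3$ and $4\to1$.

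The pair system is rooted, so consensus holds if $c_1+c_2\le1$. If $c_1+c_2>1$, only single clocks contribute to $T^*$. The cycle

$$(1,3)\to(2,4)\to(3,1)\to(4,2)\to(1,3)$$

is then closed under $T^*$. By Theorem 3, consensus almost surely fails from every late starting time.

## VII. Conclusion

Under **A0–A2**, a finite recursion on graphs decides almost sure stability, leader-follower fusion and consensus. It separates three orders of decay of the expected norm, and it shows that connectivity ceases to be a sufficient condition exactly when the return exponents sum to more than one. We have not identified the exponents in (14). The proofs also use the independence of the clocks, so they do not cover walkers that meet one another at arbitrary locations.
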